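# Recovering Low-Rank Joint Probability from Pairwise Marginals Without Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for recovering a low-rank joint probability mass function (PMF) from its pairwise marginals rely on identifying its latent factors, which requires restrictive conditions. This work determines what the marginals reveal when no such condition holds. We show that pairwise marginals determine *every* PMF of $N$ variables with nonnegative rank $F$ up to Kullback–Leibler (KL) divergence $O(F\log N)$, for any alphabet size. The rate is minimax optimal, and all three-dimensional marginals together improve it by at most a constant factor. The first real gain occurs at order four, where the error drops to $\sqrt F$, up to logarithms, if the conditional probabilities are bounded away from zero. For every fixed order $t$, the error per variable vanishes if and only if $F=o(N^{\lfloor t/2\rfloor})$. We also give a Gram–Schmidt estimator that performs no nonnegative factorization and has nearly optimal sample complexity on sparse data. Finally, pairwise marginals and $\widetilde O(F(F+I)/\varepsilon^2)$ complete records recover any rank-$F$ PMF with alphabet size $I$ to total variation error $\varepsilon$.

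## 1 Introduction

A joint PMF supplies the optimal predictor of any variable from any others. For $N$ variables with $I$ values each, however, it has $I^N$ entries, and a typical data record reveals only a few variables. Low-dimensional marginals are often all that can be estimated.

Kargas, Sidiropoulos and Fu [2] showed that three-dimensional marginals determine a joint PMF of low tensor rank, under uniqueness conditions for tensor decomposition. Ibrahim and Fu [1] asked whether pairwise marginals, which are much easier to estimate, can serve the same purpose. They proved that they can when two stacks of latent factors are sufficiently scattered. They also gave a Gram–Schmidt-like algorithm for approximately separable factors.

These conditions leave out most models. Sufficient scattering forces some conditional probabilities to be exactly zero. The guarantee for the Gram–Schmidt-like algorithm assumes random factors, with $NI$ exponential in the rank. Both conditions are needed because the analysis identifies the factors, although the goal is only the joint PMF. Vandermeulen [3] recently noted that recovering the mixture from pairwise marginals without identifying its components remains open.

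**Contributions.** We give a quantitative answer for finite alphabets, with no identifiability condition.

- **The exact rate for pairs.** Pairwise marginals determine every rank-$F$ PMF up to $O(F\log N)$ nats in total. We prove a matching lower bound that holds even when all triples are known.
- **The value of higher orders.** Under a lower bound on the conditional probabilities, orders four and five give error $\widetilde\Theta(\sqrt F)$. For every order, and without that bound, we find the largest rank at which the error per variable vanishes.
- **Provable algorithms.** One eigendecomposition and one Gram–Schmidt pass predict the variables with total squared error $O(F\log N)$, for every rank-$F$ model. We give nearly matching finite-sample bounds. We also show that pairs reduce the number of complete records needed for recovery in total variation to one that is logarithmic in $N$.

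**Notation.** Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. $\mathrm{Id}$ is the identity and $e_n$ is a unit coordinate vector. Entropy is $h$ and mutual information is $\mathsf{MI}$. The letters $C,c>0$ denote absolute constants, and $C_t,c_t$ depend only on $t$. A tilde on $O$ or $\Theta$ hides logarithmic factors.

## 2 Background

### 2.1 Low-Rank Joint PMFs

Let $Z_1,\dots,Z_N$ take values in $[I]$, with $N,I\ge2$. Their joint PMF has rank at most $F$ if

$$P(i_1,\dots,i_N)=\sum_{f=1}^F\lambda(f)\prod_{n=1}^N A_n(i_n,f), \tag{1}$$

where $\lambda$ and the columns of each $A_n$ are PMFs. Equivalently, the variables are independent given a latent class $H\sim\lambda$.

Stack the $A_n$ into $A\in\mathbb R^{NI\times F}$, with columns $a^f$. For a stack $a=(a_1;\dots;a_N)$ of PMFs, let $P_a$ be the corresponding product PMF. Define

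$$B=A\,\mathrm{Diag}(\lambda)^{1/2},\qquad L=BB^\top .$$

The pairwise marginals are the off-diagonal $I\times I$ blocks of $L$.

Let $\mathcal P_\rho(N,F)$ be the set of PMFs (1) in which every entry of $A$ is at least $\rho$. Thus $\mathcal P_0$ contains all PMFs of rank at most $F$. A floor $\rho>0$, also used in [1, Assumption 2], places no restriction on the rank or conditioning of $A$.

### 2.2 Joint PMF Recovery: A Minimax Perspective

We study the following question.

> How accurately do low-dimensional marginals determine a joint PMF about which nothing is known except its rank?

Let $M_t(P)$ be the collection of marginals of $P$ of order at most $t$. Define

$$R_t^\rho(N,F)=\inf_{\widehat P}\ \sup_{P\in\mathcal P_\rho(N,F)}\ \mathbb D_{\rm KL}\big(P\,\|\,\widehat P[M_t(P)]\big).$$

This risk is nonincreasing in $t$ and $\rho$, and nondecreasing in $F$.

KL divergence measures the cost of using $\widehat P$ for inference. For *every* ordering of the variables, the chain rule gives

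$$\mathbb D_{\rm KL}(P\|\widehat P)=\sum_{n=1}^N\mathbb E\,\mathbb D_{\rm KL}\big(P(\cdot\mid Z_{<n})\,\|\,\widehat P(\cdot\mid Z_{<n})\big).$$

A risk of $o(N)$ therefore means asymptotically Bayes-optimal prediction on average over the variables.

One-dimensional marginals cannot achieve this, even for $F=2$. Take binary variables and two equally likely classes with means $\frac12\mathbf 1\pm\frac14\sigma$, where $\sigma$ is uniform on $\{\pm1\}^N$. The one-dimensional marginals do not depend on $\sigma$, so the risk is at least $\mathsf{MI}(\sigma;Z)\ge cN-\log2$.

### 2.3 Related Work

Marginals of bounded order cannot give exact recovery of all low-rank PMFs [5]. The closest guarantee we know that needs no identifiability is that of Sharan et al. [4]. Windows of length $t$ give error $O(N\log F/t)$, which is linear in $N$ for fixed $t$.

Kleinberg and Sandler [6] used pairwise statistics for recommendation without identifying the mixture, under a conditioning assumption. Rabani, Schulman and Swamy [7] used pairs to find the span of a mixture and then a few longer observations to resolve it. Cao, Liang and Valiant [8] estimated a low-rank second-moment matrix from two entries per row. Diakonikolas and Kane [9] showed that degree-$2k$ moments of $F$ hidden vectors confine them to a set with a cover of size $\exp(\widetilde O_k(F^{1/k}))$.

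In [7–9], the diagonal entries of the relevant moments can be observed. In our problem they cannot. Finally, $N^{\lfloor t/2\rfloor}$ is the classical order of the smallest support of a $t$-wise independent distribution [10].

## 3 Proposed Approach

We approximate all models that share the given marginals by a single PMF.

### 3.1 Challenges

There are two sources of ambiguity. First, if $B$ is strictly positive, then $BQ$ defines a valid model with the same pairwise marginals for every orthogonal $Q$ near the identity.

Second, the diagonal blocks of $L$ are not observed, so even the column space of $A$ is undetermined. For example, three bits with even parity have the same pairwise marginals as three independent fair bits. At order four, every moment with a repeated index is missing.

### 3.2 Preliminaries: Models with Equal Marginals

For pairs, the second ambiguity affects at most $F$ variables.

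**Lemma 1.** *Let $B$ and $B'$ belong to two models (1) whose pairwise marginals differ by at most $\delta$ in each entry. Then*

$$B=B'K_1+VK_2+\sqrt{2NI\delta}\,K_3,$$

*where each $\|K_j\|\le1$, and $V$ has at most $F$ orthonormal columns, each supported on the block of a single variable.*

### 3.3 Recoverability Analysis

**Theorem 1 (Recoverability from pairs).** *For all $I$ and all $F\le N$,*

$$R_2^0(N,F)\ \le\ 2F\log\frac{2eN}{F}+F\log\min\{F,I\}\ \le\ 2F\log(2eN).$$

Appendix A proves Lemma 1 and Theorem 1. The factors may be dependent or nearly equal, and the class weights may be arbitrarily small. The next result, proved in Appendix B, is a converse for every order.

**Theorem 2 (Converse).** *Let $t\ge2$, $k=\lfloor t/2\rfloor$ and $0\le\rho\le1/(4I)$. If $C_t\le F\le N^k$, then*

$$R_t^\rho(N,F)\ \ge\ c_t\,F^{1/k}\log\big(1+N/F^{1/k}\big).$$

For fixed $I$ and $C\le F\le N$, the two theorems give

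$$R_2^0(N,F)\ \asymp\ R_3^0(N,F)\ \asymp\ F\log(1+N/F).$$

When $F\le\sqrt N$, the constants do not depend on $I$.

**Remark 1.** In the worst case, pairs are as informative as triples up to a constant factor. Under the conditions of [2], triples still give exact recovery. An error of order $F\log N$ also does not imply closeness in total variation. Section 4.3 gives an amount of additional data that suffices for that.

### 3.4 Higher-Order Marginals

Theorem 2 leaves room for a gain at order four. The next theorem shows that the full gain occurs, up to logarithms, despite the missing moments.

**Theorem 3 (Order four).** *For all $N,F$ and $0<\rho\le 1/I$,*

$$R_4^\rho(N,F)\ \le\ C\,(I/\rho)\sqrt F\,\log^2N .$$

The proof, in Appendix C, splits the second-moment matrix into spectral bands. In a band with eigenvalues near $s$, the unobserved moments can have nuclear norm of order $sF$. However, each variable has leverage $O(1/s)$ in that band. We show that these two effects cancel.

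**Theorem 4 (Rank threshold).** *Let $t\ge2$, $k=\lfloor t/2\rfloor$ and $F\le N^k$. Then*

$$R_t^0(N,F)\ \le\ C(k+I)\,N\,(F/N^k)^{1/(3k)} .$$

*Consequently, for fixed $t$ and $I$, we have $R_t^0(N,F)=o(N)$ if and only if $F=o(N^{\lfloor t/2\rfloor})$.*

Appendix D contains the proof. The table summarizes the rates for fixed $I$ and for $F$ above a constant.

| Order of marginals | Minimax KL error | Model class and range |
|---|---|---|
| $1$ | $\Theta(N)$ | all models |
| $2,\ 3$ | $\Theta(F\log(1+N/F))$ | all models, $F\le N$ |
| $4,\ 5$ | $\widetilde\Theta(\sqrt F)$ | fixed $\rho\in(0,1/(4I)]$, $F\le N^2$ |
| any fixed $t\ge 2$ | $o(N)$ iff $F=o(N^{\lfloor t/2\rfloor})$ | all models |

## 4 Algorithms and Performance Analyses

The estimators of Section 3 use exact marginals and are not claimed to be efficient. We now give an efficient estimator for the sampling model of [1]. There are $S$ independent records, and each entry is revealed independently with a known probability $p$.

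### 4.1 Gram–Schmidt Without Factorization

Let $x\in\{0,1\}^{NI}$ be the stacked one-hot encoding of $Z$. Let $\tilde x_u$ encode record $u$, with its unobserved blocks set to zero. Write $\mathrm{off}(\cdot)$ for the operation that sets the diagonal blocks to zero. The matrix

$$\widehat X=\frac1{Sp^2}\sum_{u=1}^S\mathrm{off}(\tilde x_u\tilde x_u^\top)$$

is an unbiased estimate of the pairwise marginals $\mathrm{off}(L)$.

**Algorithm 1 (PMF-GS).** The inputs are $\widehat X$, a threshold $\gamma>0$ and a floor $\rho\ge0$.

1. Let $\widehat L$ be the part of the spectral decomposition of $\widehat X$ with eigenvalues above $\gamma$. Set $K=\widehat L+\gamma\,\mathrm{Id}$.
2. Run block Gram–Schmidt in the inner product $K$ to obtain $\beta_n=K_{<n,<n}^{-1}K_{<n,n}$.
3. Let $q_n(Z_{<n})$ be the Euclidean projection of $\beta_n^\top x_{<n}$ onto the PMFs with entries at least $\rho$. For $n=1$, project the zero vector.
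4. Output the joint PMF $\widehat P$ whose successive conditionals are $q_1,\dots,q_N$.

The cost is one eigendecomposition and one Cholesky factorization of size $NI$. The rank is not an input.

### 4.2 Performance Analysis of PMF-GS

Let $\mu\le 1$ be an upper bound on all probabilities $\Pr(Z_n=i)$, and put $\ell=\log(NIS)$. The choice $\mu=1$ is always valid.

**Theorem 5.** *Let $P\in\mathcal P_\rho(N,F)$ with $\rho\ge0$. For a sufficiently large absolute constant $C_0$, set*

$$\gamma=C_0\Big(\mu+\sqrt{\frac{\ell N\mu}{Sp^2}}+\frac{\ell N}{Sp}+\frac{\ell^2}{Sp^2}\Big).$$

*Then, in expectation over the data and a fresh pair $(H,Z)$,*

$$\mathbb E\sum_{n=1}^N\big\|a_n^H-q_n(Z_{<n})\big\|^2\ \le\ CF(\gamma+\mu\log N).$$

*If $\rho>0$, then $\mathbb E\,\mathbb D_{\rm KL}(P\|\widehat P)$ is at most $1/\rho$ times this bound. With exact marginals, the same statements hold for $\gamma=4\mu$.*

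Appendix E contains the proof. The comparison is with an oracle that knows both the model and the latent class. The squared-error bound needs no assumption other than the rank.

The dependence on the data cannot be improved on sparse records, even by methods that use the raw data.

**Theorem 6.** *Let $I$ be even, $F\ge2$ and $Np\le1$. For every estimator based on the $S$ incomplete records, there is a model (1), with all entries of $A$ in $[\frac1{2I},\frac3{2I}]$, such that*

$$\mathbb E\,\mathbb D_{\rm KL}(P\|\widehat P)\ \ge\ c\min\{N,\omega\}-\log F,\qquad \omega=F\sqrt{\frac{NI}{Sp^2}} .$$

The proof is in Appendix F.

**Remark 2.** For these models, with $Np\le1$ and $\omega\le N$, Theorem 5 gives error $O(F\log N+\ell^2\omega)$. Fix a target error per variable $\varepsilon$ with $CF\log N/N\le\varepsilon\le c$. Up to logarithms,

$$Sp^2\ \asymp\ \frac{F^2I}{N\varepsilon^2}$$

is then necessary and sufficient. This quantity can be far below one, in which case most pairs of variables are never observed together.

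### 4.3 More Discussions: Pairs Meet Complete Records

Model (1) has order $NIF$ parameters. By Lemma 1, pairwise marginals leave only $O(F(F+I))$ continuous parameters free, together with a choice of at most $F$ variables. This gives a counterpart of the two-stage scheme of [7] when the diagonal moments are missing.

**Theorem 7.** *Let $P\in\mathcal P_0(N,F)$ and $0<\varepsilon<1$. Suppose its pairwise marginals are known to entrywise accuracy $c(\varepsilon/(NIF))^2$. Then*

$$m=C\,F(F+I)\,\varepsilon^{-2}\log(NIF/\varepsilon)$$

*additional independent complete records suffice to find, with probability at least $0.99$, a PMF of rank at most $F$ within total variation distance $\varepsilon$ of $P$.*

The proof is in Appendix G. The required marginals can be estimated from polynomially many records that each reveal two variables. The estimator itself uses exhaustive search.

## 5 Conclusion

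Pairwise marginals determine every low-rank joint PMF well enough for nearly Bayes-optimal prediction, whether or not its factors are identifiable. In the worst case, triples improve the error by only a constant factor. Under a probability floor, fourth-order marginals reduce its dependence on the rank from $F$ to $\sqrt F$.

Two questions remain open. For $t\ge6$, we determine the rank threshold but not the rate below it. We also do not know whether the floor can be removed from Theorem 3 or from the efficient KL guarantee in Theorem 5.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Facts 1–6, used throughout the appendices, are stated in Appendix H. Classes of weight zero are ignored.

**Proof of Lemma 1.** Write $BB^\top-B'B'^\top=\Delta+E$, where $\Delta$ is the block-diagonal part. Then $\|E\|\le\eta:=NI\delta$.

Each diagonal block of $BB^\top$ has trace at most one, so $\Delta\preceq\mathrm{Id}$. Also $\Delta\preceq BB^\top+\eta\,\mathrm{Id}$, so at most $F$ eigenvalues of $\Delta$ exceed $\eta$. Let $V$ hold the corresponding eigenvectors, chosen within blocks. Then $\Delta\preceq VV^\top+\eta\,\mathrm{Id}$, and hence

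$$BB^\top\preceq GG^\top,\qquad G=[\,B',\ V,\ \sqrt{2\eta}\,\mathrm{Id}\,].$$

It follows that $B=GK$ with $K=G^\dagger B$ and $\|K\|\le1$. $\square$

**Proof of Theorem 1.** Given the marginals, fix any model $(\lambda',A')$ that produces them. Apply Lemma 1 with $\delta=0$. There is a set $J\subseteq[N]$, with $|J|\le F$, such that each true class $f$ satisfies

$$a_n^f=A'_nv_f\qquad\text{for all }n\notin J$$

for some $v_f\in\mathbb R^F$. The estimator does not know $J$.

For each candidate $J$, let $\mathcal G_J$ be the set of product PMFs on the variables outside $J$ whose factors are $A'_nv$ for a common $v$. This set is nonempty and compact. Its entries are homogeneous polynomials of degree $N-|J|$ in $v$. Its linear span therefore has dimension

$$r\le\binom{N+F}{F}\le(2eN/F)^F.$$

Choose $G_1,\dots,G_r\in\mathcal G_J$ with the largest absolute determinant in this span, that is, a barycentric spanner [11]. By Cramer's rule, each $G\in\mathcal G_J$ equals $\sum_jc_jG_j$ with $|c_j|\le1$. Thus $G\le rQ_J$ pointwise, where $Q_J=r^{-1}\sum_jG_j$.

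Extend $Q_J$ to all variables by multiplying it by the one-dimensional marginals on $J$. Let $\widehat P$ be the average of these PMFs over the at most $(eN/F)^F$ candidates. Fact 1, applied with the true $J$, gives

$$\mathbb D_{\rm KL}(P\|\widehat P)\le F\log\frac{eN}F+F\log\frac{2eN}F+\sum_{n\in J}\mathsf{MI}(H;Z_n).$$

Each term of the last sum is at most $\log\min\{F,I\}$. $\square$

## Appendix B: Proof of Theorem 2

We construct binary models with probabilities in $[1/4,3/4]$. For general $I$, split $[I]$ into two nonempty sets and replace each bit by a uniform symbol from the corresponding set. The resulting models have floor $1/(4I)$.

**Frequencies.** Let $d$ be the largest integer with $F':=t(t+2)(2d)^k+1\le F$. For $F\ge C_t$, we have $c_tF^{1/k}\le d\le F^{1/k}/2$. Put $b=(2d)^k$, take $b_1,\dots,b_d\in[b]$ from Fact 2, and set $g_j=tb+1+b_j$. We claim that

$$\sum_j\nu_jg_j\not\equiv0\pmod{F'}\qquad\text{for all }\nu\in\mathbb Z^d\text{ with }0<\|\nu\|_1\le t. \tag{2}$$

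The sum has absolute value below $F'$, so a congruence would force it to vanish. Since $|\sum_j\nu_jb_j|\le tb$, this implies $\sum_j\nu_j=0$ and $\sum_j\nu_jb_j=0$. The positive and negative parts of $\nu$ then give two different multisets of the $b_j$, with equal sums and equal size at most $k$. Padding both with the same elements contradicts Fact 2.

**Models.** Form $d$ groups of $r=\lfloor N/d\rfloor\ge N/F^{1/k}$ variables. Any remaining variables are independent fair bits. For a vector $\varphi$ of $d$ angles, let $H$ be uniform on $\mathbb Z_{F'}$ and set

$$\psi_j=\varphi_j+2\pi Hg_j/F' \pmod{2\pi}.$$

Given $H$, the bits in group $j$ are independent with mean $u_j=\frac12+\frac14\cos\psi_j$. Call this model $P_\varphi$.

A marginal probability of order at most $t$ is the average over $H$ of a trigonometric polynomial in $\psi$, with frequencies $\|\nu\|_1\le t$. By (2), only the constant term survives. All the $P_\varphi$ therefore lead to the same estimate $\widehat P$.

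**Information.** Let $\varphi$ be uniform. The $\psi_j$ are then independent and uniform, so

$$\mathbb E_\varphi\mathbb D_{\rm KL}(P_\varphi\|\widehat P)\ \ge\ \mathsf{MI}(\varphi;Z)\ \ge\ \mathsf{MI}(\varphi,H;Z)-\log F\ =\ d\,\iota_r-\log F,$$

where $\iota_r$ is the information that one group carries about its mean $u_j$.

We have $\iota_r\ge\iota_1>0$. The sample mean estimates $u_j$ with mean squared error at most $1/(4r)$, and $u_j$ has finite differential entropy. Hence

$$\iota_r\ge h(u_j)-\tfrac12\log\big(2\pi e/(4r)\big).$$

Together these bounds give $\iota_r\ge c\log(1+r)$. Increasing $C_t$ absorbs the term $\log F$. $\square$

## Appendix C: Proof of Theorem 3

Fix a reference model $P'$ of rank at most $F$ with the given marginals. Write $\mathbb E$ and $\mathbb E'$ for expectations under the true and reference models.

Fix a symbol $i$. Put $\xi_n=\mathbb 1\{Z_n=i\}$ and let $\theta\in[0,1]^N$ be the conditional mean of $\xi$ given the class. The matrix $\Sigma=\mathbb E\,\xi\xi^\top$ is known. It satisfies $\Sigma_{nn}\le1$ and dominates both $\mathbb E\,\theta\theta^\top$ and $\mathbb E'\theta\theta^\top$.

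Let $s_0=512$ and $s\in\{s_0,2s_0,4s_0,\dots\}$. Let $\Gamma$ be the spectral projector of $\Sigma$ for $[s,2s)$, or for $[0,2s_0)$ when $s=s_0$. Let $\Phi$ be the projector for $[0,2s)$. There are $O(\log N)$ nonzero bands. The bound $\Sigma_{nn}\le1$ gives

$$\|\Gamma e_n\|^2\le s_0/s,\qquad \|e_n-\Phi e_n\|^2\le1/(2s). \tag{3}$$

Put $y=\Gamma\theta$. Let $\mathcal W$ be the span of the at most $F$ values that $yy^\top$ takes under $P'$. Distances between matrices are in the Frobenius norm.

**Lemma 2.** *$\mathbb E\,\mathrm{dist}^2(yy^\top,\mathcal W)\le CF$.*

**Lemma 3.** *Let $\mathcal W$ be any space of symmetric $N\times N$ matrices of dimension at most $F$, and let $r\ge1$. The set*

$$\mathcal Y_r=\{y:\ \|y\|\le\sqrt N,\ \mathrm{dist}(yy^\top,\mathcal W)\le r^2\}$$

*can be covered by $\exp(C\sqrt F\log N)$ balls of radius $20r$.*

Lemma 3 is a degree-two version of the covering theorem of [9]. We prove it directly because we need a radius with no loss in $N$ or $F$.

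**Proof of the theorem.** For each symbol and band, give each ball in the cover of $\mathcal Y_r$, for $r=1,2,\dots$, the weight $(2r^2)^{-1}\exp(-C\sqrt F\log N)$. These weights sum to at most one.

Choose one ball for each symbol and band. Project each center onto its band and add over the bands. This produces a vector in $\mathbb R^{NI}$. Project it onto the convex set of stacked PMFs with floor $\rho$, and give the result the product of the weights.

For a true class, take in each band the least integer $r\ge1$ with $y\in\mathcal Y_r$, and a ball containing $y$. Lemma 2 gives $\mathbb E\,r^2\le C\sqrt F$. The bands are orthogonal and the projections do not increase the error, so the expected squared error is at most $CI\sqrt F\log N$. The expected negative log-weight is at most $CI\sqrt F\log^2N$. Fact 1 completes the proof. $\square$

### C.1 Proof of Lemma 2

Write $[g]=\mathbb E\,g(\theta)-\mathbb E'g(\theta)$. Equality of the marginals gives $[g]=0$ for every multilinear polynomial of degree at most four.

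For a symmetric matrix $X$, let $X_n$ be its $n$th column, and let $X^\circ$ be $X$ with its diagonal set to zero. Norms of quadratic forms in $X$ refer to the Frobenius inner product.

**Step 1: Removing the diagonal.** Regard each $\theta_n$ as a vector indexed by the at most $2F$ classes of the two models. Choose disjoint sets $J_1,\dots,J_4$ successively, so that each indexes a basis for the span of the $\theta_n$ not previously chosen. Their union $J$ has size at most $8F$. For $n\notin J$, the vector $\theta_n$ can be expanded in each of the four bases.

It follows that

$$[\theta_n^2\theta_j\theta_l]=0\qquad\text{if }n\notin J\text{ and either }j\ne l\text{ or }j=l\notin J. \tag{4}$$

In the first case, expand the two copies of $\theta_n$ in two bases that avoid $j$ and $l$. In the second, expand the four factors in the four bases. Either expansion is multilinear.

Define

$$\Psi=\theta\theta^\top-\sum_{n\in J}\theta_n^2e_ne_n^\top,\qquad T(X)=\big[\langle X,\Psi\rangle^2\big].$$

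The form $T$ has rank at most $2F$, and (4) gives $T(X)=[(\theta^\top X^\circ\theta)^2]$. Thus $T$ contains only products of two entries of $X$ that share an index. Call such a form *local*. Local forms are exactly those that can be written as $\sum_nX_n^\top B_nX_n$ with symmetric matrices $B_n$.

**Step 2: Representing local forms.** We show that every local form $U$ has such a representation with

$$\sum_n\|B_n\|_*\le6\|U\|_* . \tag{5}$$

Define symmetric $C_n$ by $v^\top C_nv=U\big((e_nv^\top+ve_n^\top)/2\big)$. These matrices are the diagonal blocks of the form $Y\mapsto U((Y+Y^\top)/2)$ on all square matrices. Hence $\sum_n\|C_n\|_*\le\|U\|_*$.

Put $D_n=2\,\mathrm{Id}-e_ne_n^\top$. Then $X_n^\top D_nC_nD_nX_n$ is the sum of the monomials of $U$ in which both factors contain the index $n$. Summing over $n$ counts each monomial once, except that $X_{nj}^2$ with $j\ne n$ is counted twice.

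We therefore obtain $B_n$ from $D_nC_nD_n$ by halving its diagonal entries other than the $n$th. This gives $\|B_n\|_*\le\frac32\cdot4\|C_n\|_*$, which proves (5).

**Step 3: A bound on the lower spectrum.** Put $q(\theta)=\theta^\top X^\circ\theta$ and $v_n=\theta_n(1-\theta_n)\le1/4$. Conditional independence gives

$$\mathbb E[q(\xi)^2\mid H]=q(\theta)^2+4\sum_nv_n\langle X_n^\circ,\theta\rangle^2+4\sum_{n<j}v_nv_jX_{nj}^2 .$$

The same identity holds for $P'$, and $\mathbb E\,q(\xi)^2=\mathbb E'q(\xi)^2$. Thus $T(X)$ is a difference of two nonnegative variance terms, and

$$|T(X)|\le\sum_n(X_n^\circ)^\top\Sigma X_n^\circ+\tfrac18\|X\|_{\rm F}^2 .$$

If $X=\Phi X\Phi$, then

$$(X_n^\circ)^\top\Sigma X_n^\circ\le2X_n^\top\Sigma X_n+2X_{nn}^2\le(4s+2)\|X_n\|^2.$$

The form $T^\Phi(X):=T(\Phi X\Phi)$ therefore has operator norm at most $5s$. Its rank is at most $2F$, so

$$\|T^\Phi\|_*\le10sF. \tag{6}$$

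**Step 4: Cancelling the factor $s$.** Let $\nu$ be the minimum of $\sum_n\|B_n\|_*$ subject to

$$T(X)=\sum_nX_n^\top B_nX_n\qquad\text{whenever }X=\Phi X\Phi.$$

By Step 1, this problem is feasible. Take a minimizer. Replacing $B_n$ by $\Phi B_n\Phi$ preserves the constraint and does not increase the objective, so assume $B_n=\Phi B_n\Phi$.

Define $U(X)=\sum_nX_n^\top B_nX_n$ on *all* symmetric matrices. The forms $U$ and $T^\Phi$ are the restrictions to symmetric matrices of

$$\sum_ne_ne_n^\top\otimes B_n\qquad\text{and}\qquad\sum_n(\Phi e_n)(\Phi e_n)^\top\otimes B_n,$$

respectively. By (3), $\|U-T^\Phi\|_*\le2(2s)^{-1/2}\nu\le\nu/16$.

The representation of $U$ supplied by Step 2 is also feasible for the minimization. Hence (5) and (6) give $\nu\le6(10sF+\nu/16)$, so $\nu\le96sF$.

The form $T^\Gamma(X):=T(\Gamma X\Gamma)$ is the restriction of $\sum_n(\Gamma e_n)(\Gamma e_n)^\top\otimes\Gamma B_n\Gamma$. Using (3) again,

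$$\|T^\Gamma\|_*\le\nu s_0/s\le96s_0F .$$

**Step 5: Conclusion.** Let $\Pi$ be the orthogonal projection of symmetric matrices onto $\mathcal W^\perp$. Summing $T^\Gamma$ over an orthonormal basis of $\mathcal W^\perp$ gives

$$\mathbb E\|\Pi(\Gamma\Psi\Gamma)\|_{\rm F}^2\le\mathbb E'\|\Pi(\Gamma\Psi\Gamma)\|_{\rm F}^2+96s_0F .$$

In both models, $\|\Gamma\Psi\Gamma-yy^\top\|_{\rm F}^2\le|J|\le8F$. Under $P'$ we have $\Pi(yy^\top)=0$, so the expectation on the right is at most $8F$. The triangle inequality now gives $\mathbb E\|\Pi(yy^\top)\|_{\rm F}^2\le CF$. $\square$

### C.2 Proof of Lemma 3

Put $d=\lceil\sqrt F\rceil$. Let $\mathcal N$ be an $R/2$-separated subset of $\mathcal Y_r$ inside a ball with center $y_0$ and radius $R\ge20r$. We show that $|\mathcal N|\le e^{Cd}$. A maximal such set gives a cover of half the radius, so $O(\log N)$ repetitions, starting from radius $\sqrt N$, prove the lemma.

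Rescale so that $R=1$. Then $\mathrm{dist}(yy^\top,\mathcal W)\le\epsilon:=1/400$ on $\mathcal N$. We use the following count:

(∗) At most $9^m$ points of $\mathcal N$ lie within distance $1/8$ of a given $m$-dimensional subspace.

Indeed, their projections onto the subspace are $1/4$-separated and lie in a unit ball.

Let $\Pi_0$ project onto $y_0^\perp$. Take an orthonormal basis $(W_j)$ of $\Pi_0\mathcal W\Pi_0$, and put $M=\sum_jW_j^2$, so that $\operatorname{tr}M\le F$. Let $\Pi$ project onto the orthogonal complement of $y_0$ and the top $d$ eigenvectors of $M$. Then $\|\Pi M\Pi\|\le F/d\le d$.

For $y\in\mathcal N$, we have $\|\Pi_0y\|\le1$. Project $\Pi_0yy^\top\Pi_0$ onto the span of the $W_j$, and then multiply by $\Pi$ on both sides. With $z=\Pi y$, this gives

$$zz^\top=\sum_jc_j\Pi W_j\Pi+E,\qquad\|c\|\le1,\quad\|E\|_{\rm F}\le\epsilon. \tag{7}$$

By (∗), at most $9^{d+1}$ points have $\|z\|\le1/8$.

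For any other point, decompose a standard Gaussian vector as $g=\alpha z/\|z\|+g_\perp$, with $g_\perp\perp z$. Call $g$ *good for $y$* if

$$\sqrt d\le\alpha\le\sqrt d+1,\qquad g_\perp^\top\Pi M\Pi g_\perp\le4F,\qquad\|Eg_\perp\|\le2\epsilon .$$

By independence and Markov's inequality, this has probability at least $e^{-Cd}$.

Let $K_g$ be the matrix with columns $\Pi W_j\Pi g$. Let $\mathcal V_g$ be the span of its top $m=2^{18}d$ left singular vectors, or its range if that is smaller. This subspace does not depend on $y$. If $g$ is good for $y$, then

$$\|K_g\|_{\rm F}^2\le g^\top\Pi M\Pi g\le2\alpha^2d+8F\le16d^2 .$$

Applying (7) to $g$ gives $\alpha\|z\|z=K_gc+Eg$, where $\|Eg\|\le3\alpha\epsilon$. Therefore

$$\mathrm{dist}(z,\mathcal V_g)\le\frac{4d/\sqrt m+3\alpha\epsilon}{\alpha\|z\|}\le32\sqrt{d/m}+24\epsilon\le\frac18 .$$

So $y$ lies within $1/8$ of $\ker\Pi+\mathcal V_g$. By (∗), each $g$ is good for at most $9^{m+d+1}$ points. Taking the expectation over $g$ yields $|\mathcal N|\le e^{Cd}$. $\square$

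## Appendix D: Proof of Theorem 4

The marginals determine the symmetric convex set

$$\mathcal C=\big\{a:\ \langle g,a\rangle\le(\mathbb E\langle g,x\rangle^{2k})^{1/(2k)}\ \text{for all }g\in\mathbb R^{NI}\big\}.$$

Since $\|x\|^2=N$, Jensen's inequality bounds its Gaussian width by $\sqrt{2kN}$.

Jensen's inequality also gives $\lambda(f)\langle g,a^f\rangle^{2k}\le\mathbb E\langle g,x\rangle^{2k}$. Hence $a^f\in j_f\,\mathcal C$ for $j_f=\lceil\lambda(f)^{-1/(2k)}\rceil$, and

$$\mathbb E\,j_H^2\le4\sum_f\lambda(f)^{1-1/k}\le4F^{1/k}.$$

Put $\alpha=(F/N^k)^{1/(3k)}\le1$, so that $F^{1/k}=N\alpha^3$. By Fact 3, the stacked PMFs in $j\,\mathcal C$ have an $\alpha\sqrt N$-net of log-size at most $Ckj^2/\alpha^2$. Spread the weight $1/(2j^2)$ evenly over this net, for $j=1,2,\dots$.

Replace each net point $a'$ by $(1-\alpha)a'+(\alpha/I)\mathbf 1$. The new points have floor $\alpha/I$ and approximation error at most $2\alpha\sqrt N$. Fact 1 bounds the risk by

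$$\log(8F^{1/k})+CkF^{1/k}/\alpha^2+4IN\alpha\ \le\ C(k+I)N\alpha.$$

This proves the bound and the "if" statement. If $F\ge\kappa N^k$ along a subsequence, for some $\kappa>0$, then Theorem 2 and monotonicity in $F$ give $R_t^0=\Omega(N)$ along it. $\square$

## Appendix E: Proof of Theorem 5

Put $\Lambda=\mathbb E\,xx^\top-L$. This matrix is block diagonal and positive semidefinite. Since $L_{nn}+\Lambda_{nn}\preceq\mu\,\mathrm{Id}$, both summands are at most $\mu\,\mathrm{Id}$, and $\|L\|\le N\mu$.

**Step 1: A deterministic bound.** Suppose that $\gamma\ge\mu$ and

$$-\tfrac14(L+\gamma\,\mathrm{Id})\preceq\widehat X-L\preceq\tfrac14(L+\gamma\,\mathrm{Id}). \tag{8}$$

This holds for $\widehat X=\mathrm{off}(L)$ and $\gamma=4\mu$. Under (8), $\widehat L$ has rank at most $F$, and the eigenvalues of $\widehat X-\widehat L$ lie in $[-\gamma/4,\gamma]$. Consequently

$$K\succeq\gamma\,\mathrm{Id},\qquad L\preceq2K,\qquad K\preceq2(L+\gamma\,\mathrm{Id}).$$

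Assemble the $\beta_n$ into a strictly block upper triangular matrix $\beta$, and put $W=\mathrm{Id}-\beta$. Then $W^\top KW$ is block diagonal. Its blocks $G_n$ are Schur complements, and satisfy

$$\gamma(\mathrm{Id}+\beta_n^\top\beta_n)\preceq G_n\preceq K_{nn}\preceq4\gamma\,\mathrm{Id}.$$

The upper bound implies $WW^\top\preceq4\gamma K^{-1}$. Since $L$ has rank at most $F$ and $L\preceq2K$,

$$\operatorname{tr}(W^\top LW)\le4\gamma\operatorname{tr}(LK^{-1})\le8\gamma F .$$

For the coefficients, we use the log-determinant argument from online regression [12]. Since $u-1\le3\log u$ on $[1,4]$,

$$\|\beta\|_{\rm F}^2\le3\sum_n\log\det(G_n/\gamma)=3\log\det(K/\gamma)\le3F\log(3N).$$

Finally, $a^H-\beta^\top x=W^\top a^H-\beta^\top(x-a^H)$, and the two terms are uncorrelated. Therefore

$$\mathbb E\|a^H-\beta^\top x\|^2=\operatorname{tr}(W^\top LW)+\operatorname{tr}(\beta^\top\Lambda\beta)\le8\gamma F+3\mu F\log(3N).$$

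The projection in the algorithm cannot increase this error. Convexity, the chain rule and Fact 1(b) give

$$\mathbb D_{\rm KL}(P\|\widehat P)\le\rho^{-1}\,\mathbb E\sum_n\|a_n^H-q_n\|^2.$$

**Step 2: Concentration.** Let $Y=p^{-2}\mathrm{off}(\tilde x\tilde x^\top)$ for one record, and let $\kappa$ be its number of observed entries. Then $\|Y\|\le\kappa/p^2$. Expanding the square gives

$$\mathbb E\,Y^2=\frac{N-1}{p^2}\mathrm{Diag}(\mathbb Ex)+\frac{N-2}p\mathrm{off}(L)\preceq\frac{N\mu}{p^2}\mathrm{Id}+\frac NpL .$$

Put $\kappa_0=2Np+10\ell$ and $Y'=Y\,\mathbb 1\{\kappa\le\kappa_0\}$. Since $\mathbb Ee^\kappa\le e^{2Np}$, the probability that any record is truncated is at most $Se^{-10\ell}$. By symmetry, $\mathbb EY'=(1-\pi)\,\mathrm{off}(L)$. Here $\pi\le e^{2-10\ell}$ is the probability of truncation given that two specified entries are observed.

Set $D=(L+\gamma\,\mathrm{Id})^{-1/2}$. The bias satisfies

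$$\|D(\mathbb EY'-L)D\|\le\pi+\mu/\gamma\le1/8.$$

Apply Fact 4 to the $S$ matrices $D(Y'-\mathbb EY')D/S$. Its parameters may be taken as

$$v=\frac{N\mu}{Sp^2\gamma^2}+\frac N{Sp\gamma},\qquad b=\frac{2\kappa_0}{Sp^2\gamma}.$$

The choice of $\gamma$ gives $v+b\le C/(C_0\ell)$. For large $C_0$, condition (8) therefore fails with probability at most $1/(2NI)$. The squared error is always at most $2N$, so this event contributes at most $1/I\le\mu$ to its expectation. $\square$

## Appendix F: Proof of Theorem 6

Let $d=\lfloor F/2\rfloor$. Identify symbols with pairs $(i,b)\in[I/2]\times\{\pm1\}$, and draw independent uniform signs $\sigma_{jni}$. The class $H=(j,\tau)$ is uniform on $[d]\times\{\pm1\}$, and

$$\Pr\big(Z_n=(i,b)\mid H\big)=(1+\epsilon\tau b\,\sigma_{jni})/I,\qquad0<\epsilon\le\tfrac12 .$$

Let $\mathcal D$ denote the data.

**Information in the data.** Compare the law of one incomplete record with that of a uniform record under the same masking. One plus their $\chi^2$-divergence equals

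$$\mathbb E_{H,H'}\prod_{n=1}^N\Big(1+p\,\epsilon^2\tau\tau'\,\frac2I\sum_i\sigma_{jni}\sigma_{j'ni}\Big),$$

where $H'=(j',\tau')$ is an independent copy of $H$. After averaging over $\sigma$, the terms with $j\ne j'$ equal one. The mean divergence is thus at most

$$\frac{\cosh(Np\epsilon^2)-1}d\le\frac{(Np\epsilon^2)^2}d.$$

It follows that $\mathsf{MI}(\sigma;\mathcal D)\le S(Np\epsilon^2)^2/d$.

**Information about a fresh record.** Let $(H,Z)$ be fresh, with $Z_n=(i_n,b_n)$. The class and the indices $i_n$ are independent of $(\sigma,\mathcal D)$. Given them, the bits $\tau b_n$ are noisy copies, with correlation $\epsilon$, of $N$ coordinates of $\sigma$.

Each coordinate of $\sigma$ is selected with probability $2/(dI)$. For a fixed set $J$ of coordinates, independence and the chain rule give

$$\mathsf{MI}(\sigma_J;\mathcal D)\le\sum_{u\in J}\mathsf{MI}(\sigma_u;\mathcal D\mid\sigma_{<u}).$$

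Averaging over the selected set and applying Fact 5 yields

$$\mathsf{MI}(Z;\mathcal D\mid H)\le\frac{2\epsilon^2}{dI}\,\mathsf{MI}(\sigma;\mathcal D).$$

**The risk.** Given only $H$, the record $Z$ is uniform. Hence $h(Z\mid\mathcal D)\ge N\log I-\mathsf{MI}(Z;\mathcal D\mid H)$. Pinsker's inequality gives $h(Z\mid\sigma)\le N\log I-N\epsilon^2/2+\log F$. The average risk is therefore at least

$$h(Z\mid\mathcal D)-h(Z\mid\sigma)\ \ge\ N\epsilon^2\Big(\frac12-\frac{2SNp^2\epsilon^4}{d^2I}\Big)-\log F .$$

Choosing $\epsilon^2=\min\big\{1/4,\ d\sqrt{I/(8SNp^2)}\big\}$ proves the theorem. $\square$

## Appendix G: Proof of Theorem 7

Consider columns $b=\sqrt\lambda\,a$ and $\tilde b=\sqrt{\tilde\lambda}\,\tilde a$ of two models. Since $\|a\|_1=\|\tilde a\|_1=N$,

$$|\sqrt\lambda-\sqrt{\tilde\lambda}|\le\|b-\tilde b\|_1/N,\qquad\sqrt\lambda\,\|a-\tilde a\|_1\le2\|b-\tilde b\|_1 .$$

Also $\|P_a-P_{\tilde a}\|_1\le\|a-\tilde a\|_1$. Summing over the classes gives

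$$\|P-\tilde P\|_1\le4\sqrt{NIF}\,\|B-\tilde B\|_{\rm F}. \tag{9}$$

Let $\delta=c(\varepsilon/(NIF))^2$. Call a model *consistent* if its pairwise marginals are within $\delta$ of the given values. Fix one consistent model $B'$. By Lemma 1, every consistent $B$ lies within Frobenius distance $2\sqrt{NIF\delta}$ of a matrix $B'K_1+VK_2$.

Pad $V$ with zeros to have $F$ columns. The matrix $B'K_1+VK_2$ is specified by one of $N^F$ choices of blocks and by $2F^2+FI$ numbers in $[-1,1]$. It is Lipschitz in these numbers, with a constant polynomial in $N,I,F$.

Partition the parameters into cells of side $(\varepsilon/(NIF))^C$. By (9), two consistent models in the same cell are within total variation distance $\varepsilon/6$, if $C$ is large and $c$ is small. Keeping one consistent model per occupied cell gives an $\varepsilon/6$-cover of log-size

$$O\big(F(F+I)\log(NIF/\varepsilon)\big).$$

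The true model is consistent, so Fact 6 completes the proof. $\square$

## Appendix H: Lemmata

**Fact 1.** (a) Let $Q_j$ be PMFs with weights $w_j>0$, where $\sum_jw_j\le1$. Let $Q$ be their normalized weighted sum. For any assignment $f\mapsto j(f)$,

$$\mathbb D_{\rm KL}(P\|Q)\le\mathbb E\big[\log(1/w_{j(H)})+\mathbb D_{\rm KL}(P_{a^H}\|Q_{j(H)})\big].$$

(b) If all entries of $a'$ are at least $\rho>0$, then $\mathbb D_{\rm KL}(P_a\|P_{a'})\le\|a-a'\|^2/\rho$.

Part (a) follows from convexity and $Q\ge w_jQ_j$. Part (b) follows by bounding KL divergence by $\chi^2$-divergence for each variable.

**Fact 2** (Bose–Chowla [13], with Bertrand's postulate). For all $d,k\ge1$, there are $d$ integers in $[(2d)^k]$ such that different multisets of size $k$ have different sums.

**Fact 3** (Sudakov; see [14]). If a bounded set has Gaussian width $w=\mathbb E\sup_a\langle g,a\rangle$, then each of its $r$-separated subsets has log-size at most $Cw^2/r^2$.

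**Fact 4** (Matrix Bernstein [15]). Let $Y_u$ be independent, centered, symmetric $n\times n$ matrices with $\|Y_u\|\le b$ and $\|\sum_u\mathbb EY_u^2\|\le v$. Then

$$\Pr\Big(\Big\|\sum_uY_u\Big\|\ge\tau\Big)\le2n\exp\Big(-\frac{\tau^2/2}{v+b\tau/3}\Big).$$

**Fact 5** (A consequence of Mrs. Gerber's lemma [16]). Let $X$ be uniform on $\{\pm1\}^N$ and jointly distributed with $\mathcal D$. Obtain $Y$ by flipping each coordinate of $X$ independently with probability $(1-\epsilon)/2$. Then $\mathsf{MI}(Y;\mathcal D)\le\epsilon^2\,\mathsf{MI}(X;\mathcal D)$.

**Fact 6** (Minimum-distance selection [17, Chapter 6]). Given $M$ candidate PMFs and $m$ independent samples from $P$, one can select a candidate whose total variation distance from $P$ is at most three times the smallest such distance plus $C\sqrt{\log(2M)/m}$, with probability at least $0.99$.
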